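# Causal mediation analysis without index sufficiency: Sharp limits of linear index reduction for mediators with independent non-Gaussian components

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Ping, Tu and Li (2026) estimate the natural indirect effect through $p$ mediators by reweighting one linear index. They assume that the outcome mean depends on the mediators only through this index. Under their Gaussian working model, one further index would remove the need for that assumption. We show how far this remedy extends. We consider mediator errors that are linear mixtures of independent components with a common regular non-Gaussian density. The exposure shifts each component slightly, and the total shift is bounded.

For every $k$, the best $k$ linear indices have worst-case bias of the same order as the $k$ most shifted components. For equal shifts, we find the exact limit of this bias and show that $o(p)$ indices are no better than one. Also for equal shifts, we construct departures from the single-index model that change the indirect effect by a constant, yet change every projection of fixed dimension by less than any prescribed power of $1/p$. Finally, suppose that the shifts are equal, the mediator law is known and the outcome regression is bounded. If each of $n$ units is observed through $k$ adaptively chosen indices, uniformly consistent estimation is possible if and only if $p/k=n^{o(1)}$.

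## 1 Introduction

The joint natural indirect effect (NIE) measures how much of an exposure effect passes through a whole set of mediators. Its efficient influence function contains the ratio of the mediator densities in the two exposure groups (Tchetgen Tchetgen and Shpitser, 2012). This ratio is hard to estimate when there are many mediators, so it is natural to replace them by a few linear combinations.

Zhao et al. (2026) develop this approach for mediators whose individual signals are weak. Their index-ratio estimator relies on *index sufficiency*, meaning that the outcome mean depends on the mediator vector $M$ only through $\theta^\top M$. They list three directions for further work: using several indices, dropping the Gaussian working model, and telling a failure of index sufficiency apart from instability of the full ratio.

For Gaussian mediators with mean shift $\alpha$ and covariance $\Sigma$, the full ratio is a function of $\alpha^\top\Sigma^{-1}M$. This index is a balancing score (Rosenbaum and Rubin, 1983). Any reduction that contains it targets the correct NIE for every outcome regression, so a single extra index both detects and removes the bias. One might hope that a moderate number of indices does the same for other error laws.

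Earlier work gives the form of the bias but does not settle this question. The bias of a reduction is an inner product of the discarded parts of the weight and of the regression (Chernozhukov et al., 2022; Clivio et al., 2024). Cao (2026) computes a related bias for a confounder representation in a Gaussian linear mediation model. Sugiyama et al. (2011) search for a subspace that carries a density ratio, and Zahm et al. (2022) bound the loss from such a subspace from above. Exact sufficiency of linear statistics in location families is a classical characterization of normality (Kelker and Matthes, 1970), but it does not rule out good approximations.

The theory of projections is also related. Diaconis and Freedman (1984), Hall and Li (1993) and Leeb (2013) show that *most* low-dimensional projections behave as in the Gaussian case. An estimated index need not be typical, so we need bounds for *every* projection, including those of growing rank. Functions that are nearly orthogonal to all ridge functions appear in depth separation for neural networks (Daniely, 2017). Here such a function must also carry an indirect effect, which is impossible for Gaussian mediators.

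This paper makes three contributions, all for errors that are linear mixtures of independent, identically distributed, regular non-Gaussian components.

1. For small individual shifts and a bounded total shift, we determine the smallest worst-case bias of $k$ indices up to constants that do not depend on $k$ or $p$. We obtain its exact limit when the $k$ largest shifts are jointly negligible.
2. For equal shifts, we construct a departure from index sufficiency that changes the NIE while leaving all low-dimensional projections almost unchanged.
3. For equal shifts, a known mediator law and bounded regressions, we find how many indices per unit are necessary and sufficient for consistent estimation. The lower bound covers every estimator and every adaptive choice of indices.

Section 2 gives the model. Section 3 studies the bias of index ratios, Section 4 gives the construction, and Section 5 gives the minimax results. Section 6 discusses limitations. Proofs are in the Appendix.

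## 2 Causal definitions, assumptions, and reduced functionals

### 2.1 The Mediator Model

We use the additive mediator model of Zhao et al. (2026) for a randomized trial without covariates. Let $X\sim\mathrm{Bernoulli}(1/2)$ and
$$
M(x)=\alpha x+A\xi .
$$
The matrix $A$ is invertible, and $\xi_1,\dots,\xi_p$ are independent draws from a density $\rho$, independent of $X$.

**Assumption 1 (Regular components).** The density $\rho$ is positive and locally Lipschitz, with mean zero and variance one. Its score $\psi=-\rho'/\rho$ satisfies $J=\mathbb E\psi(\xi_1)^2<\infty$. The ratio $r_t(w)=\rho(w+t)/\rho(w)$ satisfies
$$
\|r_t-1+t\psi\|_{L^2(\rho)}=o(t),\qquad t\to0 .
$$

The assumption holds for standardized normal, logistic and Laplace densities, and for Student densities with more than two degrees of freedom. Since $\mathbb Er_t=1$ and $\mathbb E(\xi_1r_t)=-t$, it gives $\mathbb E\psi=0$ and $\mathbb E(\xi_1\psi)=1$. Hence $J\ge1$, with equality exactly when $\rho$ is normal.

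Put $\beta=A^{-1}\alpha$, and order its coordinates as $|\beta_{(1)}|\ge\dots\ge|\beta_{(p)}|$. The covariance $\Sigma=AA^\top$ can be any positive definite matrix, and $|\beta|^2=\alpha^\top\Sigma^{-1}\alpha$, where $|\cdot|$ is the Euclidean norm. If the mediators follow linear structural equations with errors $\xi_j$, then $\beta_j$ is the direct effect of the exposure on mediator $j$.

Let $W=A^{-1}(M-\alpha)$. Then $W=\xi$ in the treated arm and $W=\xi-\beta$ in the control arm. Write $\mathbb E_x$ for expectation given $X=x$, and $\|\cdot\|$ for the $L^2$ norm in the treated arm. The full ratio of the control density to the treated density is
$$
r=\prod_{j=1}^p r_{\beta_j}(W_j).
$$

### 2.2 Full and Reduced Mediation Functionals

We keep the additive exposure effect but drop index sufficiency:
$$
\mathbb E(Y\mid X,M)=\gamma X+h(W),\qquad \|h\|<\infty. \tag{1}
$$
Every such law arises from a causal model satisfying sequential ignorability and cross-world independence. Indeed, one can generate all $Y(x,m)$ from the conditional quantile function and a single independent uniform variable. The natural direct effect is then $\gamma$, and
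$$
\mathrm{NIE}=\mathbb E_1h-\mathbb E_0h=\mathbb E_1\{(1-r)h\}.
$$

Observing $k$ linear indices $BM$ is equivalent to observing $\Pi W$, where $\Pi$ is the orthogonal projector onto the row space of $BA$. The true density ratio of these indices is $r_\Pi=\mathbb E_1(r\mid\Pi W)$. The mediation formula applied to the indices gives
$$
\mathrm{NIE}(\Pi)=\mathbb E_1Y-\mathbb E_0\{\mathbb E_1(Y\mid\Pi W)\}=\mathbb E_1\{(1-r_\Pi)h\}.
$$
This is the target of an index-ratio estimator whose reduced nuisance functions are all correct. Its bias is $\mathbb E_1\{(r-r_\Pi)h\}$. The worst bias over outcomes is therefore
$$
\mathcal B(\Pi)=\sup_{\mathrm{Var}_1(h)\le1}|\mathrm{NIE}(\Pi)-\mathrm{NIE}|=\|r-r_\Pi\| . \tag{2}
$$
Identity (2) is the known omitted-variable formula. Our interest is in
$$
\mathcal B_k=\inf_{\operatorname{rank}\Pi\le k}\mathcal B(\Pi).
$$
For normal $\rho$, we have $r=\exp(-\beta^\top W-|\beta|^2/2)$ and $\mathcal B_1=0$.

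## 3 Bias Theory for Index Ratios

### 3.1 Any Number of Indices

**Theorem 1 (Order of the best bias).** Suppose that Assumption 1 holds and $\rho$ is not normal. There is $t_0>0$, depending only on $\rho$, with the following property. If $\max_j|\beta_j|\le t_0$ and $|\beta|\le\Delta$, then for all $0\le k\le p$,
$$
c\sum_{j>k}\beta_{(j)}^2\ \le\ \mathcal B_k^2\ \le\ C\sum_{j>k}\beta_{(j)}^2 . \tag{3}
$$
The positive constants $c$ and $C$ depend only on $\rho$ and $\Delta$. The upper bound is attained by keeping the $k$ most shifted components.

Moreover, if $\beta\ne0$, there is a single $h$ with $\mathrm{Var}_1(h)=1$ such that, for every $k$ and every $\Pi$ of rank at most $k$,
$$
\mathrm{NIE}-\mathrm{NIE}(\Pi)\ \ge\ \frac{c}{|\beta|}\sum_{j>k}\beta_{(j)}^2 . \tag{4}
$$

Thus combining components improves on selecting them by at most a constant factor. In particular, the bias vanishes for all outcomes only if $k$ is at least the number of shifted components.

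The outcome in (4) is fixed before the indices are chosen, so the bound also applies to indices learned from the outcome. The bias has the same sign for all $\Pi$, so averaging over folds does not remove it.

Some restriction on the individual shifts is necessary. If $\rho$ is a normal density times a periodic function and every nonzero $\beta_j$ equals the period, then $\log r$ is affine and $\mathcal B_1=0$.

### 3.2 Many Weak Shifts

Let $u=\beta/|\beta|$ and $V=u^\top W$. Up to location and scale, $V$ is the index $\alpha^\top\Sigma^{-1}M$ of the Gaussian working model.

**Theorem 2 (Exact limit).** Suppose that Assumption 1 holds. Let $p\to\infty$ and $k=k_p\ge1$, with $|\beta|\to\Delta\in(0,\infty)$ and $\sum_{j\le k}\beta_{(j)}^2\to0$. Then
$$
\mathcal B_k^2\ \longrightarrow\ e^{J\Delta^2}-e^{\Delta^2}. \tag{5}
$$
The single index $V$ attains this limit. Furthermore,
$$
\sup_{\substack{\operatorname{rank}\Pi\le k+1\\ \Pi u=u}}\ \ \sup_{\mathrm{Var}_1(h)\le1}\ |\mathrm{NIE}(\Pi)-\mathrm{NIE}(uu^\top)|\ \longrightarrow\ 0 . \tag{6}
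$$

For equal shifts, the condition on $k$ is $k=o(p)$. By (6), adding that many indices to $V$ leaves the limiting answer unchanged, whatever the outcome. Stability of the estimate as indices are added is therefore no evidence that it is correct.

**Corollary 1 (Additive outcomes).** Under the conditions of Theorem 2, let $h=\sum_ju_j\varphi(W_j)$ for a fixed centered $\varphi\in L^2(\rho)$. Then, uniformly over the projectors in (6),
$$
\mathrm{NIE}\to\Delta\,\mathbb E(\varphi\psi),\qquad \mathrm{NIE}(\Pi)\to\Delta\,\mathbb E(\varphi\xi_1).
$$

For example, take equally shifted independent Laplace mediators and $\varphi=\operatorname{sign}$. The outcome mean is then a standardized count of the mediators above a threshold. The two limits are $\sqrt2\,\Delta$ and $\Delta/\sqrt2$, so all these reductions recover exactly half of the effect.

The sign can also be wrong. For any non-normal $\rho$, the choice $\varphi(w)=w-2\{\psi(w)-w\}/(J-1)$ gives a true effect tending to $-\Delta$ and reduced effects tending to $+\Delta$.

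## 4 Departures from Index Sufficiency

Section 3 concerns one formula applied to the indices. A different use of them might still reveal the problem. For instance, lack-of-fit tests can examine residuals along all directions (Escanciano, 2006). The next result limits the information in any projection.

**Theorem 3 (A departure hidden from all projections).** Suppose that Assumption 1 holds, $\rho$ is not normal, and $\beta_j=\Delta/\sqrt p$ for all $j$, with $\Delta>0$. Let $\mathbb P$ be a single-index law,
$$
Y=\gamma X+f(\theta^\top M)+\eta,
$$
where $\mathbb Ef(\theta^\top M)^2<\infty$ and $\eta$ is standard normal and independent of $(X,M)$. There are $c,C>0$, depending only on $\rho$ and $\Delta$, such that for every integer $1\le d\le p/C$ some law $\mathbb Q$ has the following properties.

(a) The law of $(X,M)$ is the same as under $\mathbb P$, and
$$
\mathbb E_{\mathbb Q}(Y\mid X,M)=\gamma'X+f(\theta^\top M)+h_d(W).
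$$
Here $|h_d|\le1$, $h_d$ is 1-Lipschitz, $|\gamma'-\gamma|\le1$, and $\mathrm{Var}_{\mathbb Q}(Y\mid X,M)\le1$.

(b) The total effects are equal, and the indirect effects differ by at least $(c/d)^d$.

(c) For every $k\ge1$, every $k\times p$ matrix $B$ and each arm $x$,
$$
\chi^2\big(\mathbb Q_{(BM,Y)\mid X=x}\ \big\|\ \mathbb P_{(BM,Y)\mid X=x}\big)\ \le\ (Ckd/p)^d .
$$

With $d$ fixed, the gap in (b) does not depend on $p$. By (c) and Cauchy–Schwarz, the mean of any function of $(X,Y)$ and $k$ indices changes by at most $(Ckd/p)^{d/2}$ times its standard deviation under $\mathbb P$.

At fixed parameter values, the profile loss of Zhao et al. (2026) is such a function with $k=1$. The entries of its gradient and Hessian in $\theta$, the augmented index score, and the Gaussian full-ratio score are such functions with $k\le3$. For normal $\rho$ no such construction exists, because the NIE is itself the mean of the one-index function $2X(1-r)Y$.

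## 5 Asymptotic Theory

We now allow arbitrary estimators based on index summaries. For unit $i$, the analyst sees $X_i$, chooses a $k\times p$ matrix $B_i$, and then sees $(B_iM_i,Y_i)$. The choice may be randomized and may depend on everything seen so far. The mediator law is known.

Let $R(n,p,k)$ be the minimax expected absolute error for the NIE from $n$ independent units. The maximum is over laws (1) with $|\gamma|\le1$, $|h|\le1$ and $\mathrm{Var}(Y\mid X,M)\le1$. For normal $\rho$ and bounded $|\beta|$, one index gives $R=O(n^{-1/2})$ in every dimension.

**Theorem 4 (Number of indices needed).** Suppose that Assumption 1 holds, $\rho$ is not normal, and $\beta_j=\Delta/\sqrt p$ for all $j$, with $\Delta>0$ fixed. Let $n,p\to\infty$ with $1\le k\le p$, and put
$$
d_n=\frac{\log n}{\log(ep/k)} .
$$

(i) $R(n,p,k)\to0$ if and only if $d_n\to\infty$, that is, $p/k=n^{o(1)}$.

(ii) If $d_n\to\infty$, $k\ge d_n$ and $\log(p/k)/\log\log n\to\infty$, then
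$$
R(n,p,k)=\exp\{-(1+o(1))\,d_n\log d_n\}.
$$

(iii) If $p\ge\log n$, then $R(n,p,k)=O(n^{-1/2})$ if and only if $p/k$ is bounded.

For example, with $p=n^{0.1}$ mediators, even $p^{0.99}$ adaptively chosen indices per unit do not allow uniformly consistent estimation. The full ratio gives the root-$n$ rate in the same model.

## 6 Discussion

These results do not contradict the theorems of Zhao et al. (2026), whose index-ratio theory assumes index sufficiency. They show how much rests on that assumption once the Gaussian working model is dropped. For Gaussian mediators, one additional index protects the population target against every failure of it. For equally shifted non-Gaussian components, Theorem 1 shows that the worst-case bias vanishes only if $k/p\to1$.

The obstruction comes from the linearity of the summaries. The scalar $\log r$ is always a sufficient reduction, and in this model it is additive in the independent components. This suggests adding a nonlinear balancing score to the outcome index.

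Several limitations remain. The components are independent and identically distributed, and the constants in the lower bounds depend on their density. Theorem 4 does not cover procedures that compute many projections of the same unit. For those, Theorem 3 compares only the population means of the statistics used. The estimators in Theorem 4 use the known mediator law and serve to show that the lower bound is sharp. We have not determined the exact rate when $p/k$ is a fixed power of $\log n$.

## Appendix A. Additional Theoretical Results and Proofs

Constants $c,C>0$ may change between lines and depend only on $\rho$, $\Delta$ and the test function chosen below. In A.1–A.3, expectations are taken in the treated arm.

### A.1 Test Functions and Conditional Integration by Parts

For $G\in C_c^\infty(\mathbb R)$, put
$$
g=G''/\rho,\qquad b=-G'/\rho,
$$
scaled so that $\mathbb Eg^2=1$. Both functions are bounded and Lipschitz. Direct calculation gives
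$$
\mathbb Eb=\mathbb Eg=\mathbb E(g\xi_1)=0,\qquad g=b\psi-b',\qquad \mathbb E(bg')=1 .
$$

A function in $L^2(\rho)$ that is orthogonal to all $G''/\rho$ has zero second distributional derivative, so it is affine. The functions $G''/\rho$ are therefore dense in the orthogonal complement of the affine functions. That complement contains $\psi(w)-w$, whose squared norm is $J-1$. If $J>1$, we can thus choose $g$ with
$$
a:=\mathbb E(g\psi)>0 .
$$

For a bounded Lipschitz vector field $v$ on $\mathbb R^p$, define
$$
\delta(v)=\sum_i\psi(W_i)v_i(W)-\operatorname{div}v(W).
$$
Write $u\circ b$ for the field with coordinates $u_jb(W_j)$. The use of fields tangent to the fibers of a projection comes from the variational formula for Fisher information of Ball et al. (2003) and Artstein et al. (2004).

**Lemma A.1.** Let $\Pi$ be an orthogonal projector.

(a) If $\Pi v=0$ and $H$ is bounded and Lipschitz, then
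$$
\mathbb E\{\delta(v)H-\langle v,\nabla H\rangle\mid\Pi W\}=0 .
$$

(b) For every $u\in\mathbb R^p$,
$$
\delta\{\Pi(u\circ b)\}=\sum_j\Pi_{jj}u_jg(W_j)+\sum_{i\ne j}\Pi_{ij}u_j\psi(W_i)b(W_j), \tag{A.1}
$$
and the squared norm of this variable is at most $C\sum_ju_j^2\Pi_{jj}$.

*Proof.* Since $\rho'$ is integrable, $\rho$ vanishes at infinity. Integration by parts in each coordinate gives $\mathbb E\{\delta(v)K\}=\mathbb E\langle v,\nabla K\rangle$ for bounded Lipschitz $K$. Take $K=H\,F(\Pi W)$, where $F$ is smooth and bounded with bounded gradient. The gradient of $F(\Pi W)$ is orthogonal to $v$, which proves (a).

Formula (A.1) follows from $g=b\psi-b'$. The functions $g$, $b$ and $\psi$ are centered, so terms involving different sets of coordinates are orthogonal. Each pair $\{i,j\}$ contributes two terms. The squared norm is thus at most
$$
\sum_j\Pi_{jj}^2u_j^2+2J\,\mathbb Eb^2\sum_{i\ne j}\Pi_{ij}^2u_j^2 .
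$$
Now use $\sum_i\Pi_{ij}^2=\Pi_{jj}$. ∎

The next lemma is a conditional central limit theorem that holds for every projection. It combines Lemma A.1 with Stein's equation, as in the unconditional arguments of Chatterjee (2009) and Nourdin and Peccati (2009).

**Lemma A.2.** Let $|u|=1$, let $T=\sum_ju_jg(W_j)$, and let $Z$ be standard normal. For every orthogonal projector $\Pi$ and every bounded continuous $\varphi$,
$$
\big\|\mathbb E\{\varphi(T)\mid\Pi W\}-\mathbb E\varphi(Z)\big\|\le C\|\varphi\|_\infty\Big(\sum_ju_j^2\Pi_{jj}+\sum_ju_j^4\Big)^{1/2}.
$$

*Proof.* The equation $s'(x)-xs(x)=\varphi(x)-\mathbb E\varphi(Z)$ has a $C^1$ solution with $\|s\|_\infty,\|s'\|_\infty\le4\|\varphi\|_\infty$ (Chen et al., 2011, Lemma 2.4).

Let $v=(I-\Pi)(u\circ b)$, so that $T=\delta(v)+\delta\{\Pi(u\circ b)\}$. Lemma A.1(a) with $H=s(T)$ gives
$$
\mathbb E\{\varphi(T)\mid\Pi W\}-\mathbb E\varphi(Z)
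=\mathbb E\big[\,s'(T)\{1-\langle v,\nabla T\rangle\}-s(T)\,\delta\{\Pi(u\circ b)\}\ \big|\ \Pi W\big].
$$
Lemma A.1(b) bounds the last term. For the first, write
$$
\langle v,\nabla T\rangle=\sum_ju_j^2(bg')(W_j)-\langle\Pi(u\circ b),\nabla T\rangle .
$$
The sum has mean one and variance at most $C\sum_ju_j^4$. Also $|\nabla T|\le\|g'\|_\infty$, and
$$
\mathbb E|\Pi(u\circ b)|^2=\mathbb Eb^2\sum_ju_j^2\Pi_{jj}.
$$
Conditional expectation is a contraction in $L^2$, so the claim follows. ∎

### A.2 Proof of Theorem 1

Fix $g$ with $a>0$. Define
$$
\kappa(t)=\|r_t-1\|^2,\quad \bar g(t)=\mathbb E(gr_t),\quad \bar b(t)=\mathbb E(br_t),\quad m(t)=\mathbb E(\psi r_t).
$$
Assumption 1 gives $\kappa(t)\sim Jt^2$, $\bar g(t)=-at+o(t)$, and $\bar b(t),m(t)=O(t)$. Choose $t_0$ so that for $|t|\le t_0$,
$$
\kappa(t)\le2Jt^2,\qquad|\bar b(t)|\le C|t|,\qquad -t\{\bar g(t)-\bar b(t)m(t)\}\ge at^2/2 . \tag{A.2}
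$$
Let $\bar g,\bar b,m$ now denote the vectors of these quantities at $t=\beta_1,\dots,\beta_p$.

**Lower bound.** Put $Q=I-\Pi$ and $S^2=\sum_j\beta_j^2Q_{jj}$. If $\Pi v=0$, then $\delta(v)$ is orthogonal to $r_\Pi$ by Lemma A.1(a). Hence
$$
|\mathbb E\{r\,\delta(v)\}|\le\mathcal B(\Pi)\,\|\delta(v)\| . \tag{A.3}
$$

First take the constant field $v=Qm$. The left side of (A.3) is $|Qm|^2$, and $\|\delta(v)\|=\sqrt J\,|Qm|$. Therefore
$$
|Qm|\le\sqrt J\,\mathcal B(\Pi).
$$

Next take $v=Q(\beta\circ b)$. Lemma A.1(b), applied to $Q$, gives $\|\delta(v)\|\le CS$. Since $r$ is a product, (A.1) gives
$$
\mathbb E\{r\,\delta(v)\}=\sum_jQ_{jj}\beta_j(\bar g_j-\bar b_jm_j)+\langle Qm,\ Q\operatorname{diag}(\beta)\bar b\rangle .
$$
By (A.2), the sum is at most $-aS^2/2$. The matrix $Q\operatorname{diag}(\beta)$ has Frobenius norm $S$, and $|\bar b|\le C\Delta$. The inner product is thus at most $C\Delta S\,\mathcal B(\Pi)$ in absolute value. Substituting in (A.3),
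$$
aS^2/2\le C(1+\Delta)\,S\,\mathcal B(\Pi).
$$
Finally, $0\le Q_{jj}\le1$ and $\sum_jQ_{jj}\ge p-k$ imply $S^2\ge\sum_{j>k}\beta_{(j)}^2$.

**Upper bound.** If $\Pi$ keeps the $k$ most shifted components, independence gives
$$
\mathcal B(\Pi)^2=\prod_{j\le k}\{1+\kappa(\beta_{(j)})\}\Big[\prod_{j>k}\{1+\kappa(\beta_{(j)})\}-1\Big]\le2Je^{2J\Delta^2}\sum_{j>k}\beta_{(j)}^2 .
$$

**A single outcome.** Take $h=(1-r)/\|r-1\|$. Then
$$
\mathrm{NIE}-\mathrm{NIE}(\Pi)=\mathcal B(\Pi)^2/\|r-1\| .
$$
The upper bound with $k=0$ gives $\|r-1\|\le C|\beta|$, and (4) follows. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**The full ratio.** The independent centered variables $a_j=r_{\beta_j}(W_j)-1$ satisfy
$$
\sum_j\|a_j+\beta_j\psi(W_j)\|^2\to0 .
$$
Since $\max_j|\beta_j|\to0$, we have $\max_j|a_j|\to0$ and $\sum_ja_j^2\to J\Delta^2$ in probability. Expanding the logarithm gives
$$
\log r=-\Delta(V+T_0)-J\Delta^2/2+o_p(1),\qquad T_0=\sum_ju_j\{\psi(W_j)-W_j\}.
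$$
By Lindeberg's theorem, $(V,T_0)$ converges in law to independent normals with variances $1$ and $J-1$. Also
$$
\|r\|^2=\prod_j\{1+\kappa(\beta_j)\}\to e^{J\Delta^2},
$$
which is the second moment of the limit law of $r$. Hence $r^2$ is uniformly integrable. By conditional Jensen, so is $r_\Pi^2$ along any sequence of projectors.

**The reduced ratio.** Take any sequence of projectors with $\Pi u=u$ and rank at most $k+1$. Then
$$
\sum_ju_j^2\Pi_{jj}+\sum_ju_j^4\le\frac{3}{|\beta|^2}\sum_{j\le k}\beta_{(j)}^2\to0 .
$$
By the density statement in A.1, we can choose $g$ so that $\|T_0-\sqrt{J-1}\,T\|$ is arbitrarily small, uniformly in $p$. Lemma A.2 then gives, for every bounded Lipschitz $\varphi$,
$$
\mathbb E\{\varphi(T_0)\mid\Pi W\}\to\mathbb E\varphi(\sqrt{J-1}\,Z)\quad\text{in }L^2. \tag{A.4}
$$

For $K>0$, the function
$$
F_K(v,t)=\min\{K,\ e^{-\Delta(v+t)-J\Delta^2/2}\}
$$
is bounded and Lipschitz. The variable $V$ is tight and is a function of $\Pi W$. Applying (A.4) on a finite grid of values of $v$ gives
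$$
\mathbb E\{\min(K,r)\mid\Pi W\}-\mathbb E_ZF_K(V,\sqrt{J-1}\,Z)\to0
$$
in probability. Letting $K\to\infty$ and using uniform integrability,
$$
r_\Pi-e^{-\Delta V-\Delta^2/2}\to0\ \text{ in probability},\qquad\|r_\Pi\|^2\to e^{\Delta^2}. \tag{A.5}
$$

**Conclusion.** We have $\mathcal B(\Pi)^2=\|r\|^2-\|r_\Pi\|^2$. Any projector of rank at most $k$ can be enlarged to contain $u$, which cannot increase $\mathcal B$. This proves the lower limit in (5), and $\Pi=uu^\top$ attains it.

If $\Pi u=u$, then
$$
\|r_\Pi-r_{uu^\top}\|^2=\|r_\Pi\|^2-\|r_{uu^\top}\|^2\to0 .
$$
The sequence was arbitrary, so (6) follows. ∎

**Proof of Corollary 1.** Assumption 1 gives
$$
\mathrm{NIE}=\sum_ju_j\mathbb E\{\varphi(1-r_{\beta_j})\}\to\Delta\,\mathbb E(\varphi\psi).
$$
The pair $(V,h)$ converges to a centered normal pair $(V_\infty,h_\infty)$ with covariance $\mathbb E(\varphi\xi_1)$. The products $r_\Pi h$ are uniformly integrable, because $r_\Pi^2$ is and $\|h\|$ is constant. By (A.5),
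$$
\mathrm{NIE}(\Pi)\to-\mathbb E\big(h_\infty e^{-\Delta V_\infty-\Delta^2/2}\big)=\Delta\,\mathbb E(\varphi\xi_1). \qquad∎
$$

### A.4 Proof of Theorem 3

We build several independent unbiased estimators of the arm, each nearly invisible to projections. We then combine them by the majority polynomial, a standard amplification device (see Buhrman et al., 2007).

**Step 1: one block.** Fix $g$ with $a>0$. Put $t=\Delta/\sqrt p$, $D=2d-1$ and $N=\lfloor p/D\rfloor$. The condition $p\ge Cd$ makes $N$ large and $t$ small. Choose disjoint blocks $I_1,\dots,I_D$ of $N$ coordinates, and set
$$
T_l(W)=N^{-1/2}\sum_{j\in I_l}g(W_j),\qquad z_l=\tanh T_l(W).
$$

In the treated arm, $T_l(W)=T_l(\xi)$. In the control arm,
$$
T_l(W)=T_l(\xi)+\tau+e_l,\qquad \tau=\sqrt N\,\mathbb E(gr_t),\qquad \mathbb E_0e_l^2\le Ct^2, \tag{A.6}
$$
because $g$ is Lipschitz and the coordinates are independent. Here $|\tau|\asymp\sqrt N\,t\asymp D^{-1/2}$.

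With probability at least $3/4$, $|T_l(\xi)|\le2$. The function $\tanh$ is increasing, with slope bounded below on bounded sets. Therefore
$$
|\mathbb E_0z_l-\mathbb E_1z_l|\ge c\sqrt N\,t-Ct\ge cD^{-1/2}.
$$
Define
$$
y_l=\frac{z_l-\mathbb E_1z_l}{\mathbb E_0z_l-\mathbb E_1z_l}.
$$
Then $\mathbb E_xy_l=1-x$. The quantities $|y_l|$, $|1-y_l|$ and $|\nabla y_l|$ are all at most $L=C\sqrt D$, where we take $L\ge1$.

Let $\Pi_l$ be any projector of rank at most $k+1$ on block $I_l$. Apply Lemma A.2 to this block, with $\varphi=\tanh$ in the treated arm and $\varphi=\tanh(\cdot+\tau)$ in the control arm. Together with (A.6), this gives
$$
\mathbb E_x\Big[\big\{\mathbb E_x(y_l\mid\Pi_lW_{I_l})-(1-x)\big\}^2\Big]\le L^2\,\frac{Ckd}{p},\qquad x=0,1 . \tag{A.7}
$$

**Step 2: amplification.** Put
$$
H=\sum_{\substack{S\subset\{1,\dots,D\}\\|S|\ge d}}\ \prod_{l\in S}y_l\prod_{l\notin S}(1-y_l),\qquad \epsilon=\frac1{2D(2L)^D}.
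$$
Every term of $H$ contains at least $d$ factors $y_l$. The sum over all subsets $S$ equals one, so $1-H$ is a sum of terms containing at least $d$ factors $1-y_l$. In particular, $\mathbb E_xH=1-x$. Moreover,
$$
|\epsilon H|\le\tfrac12,\qquad|\nabla(\epsilon H)|\le\tfrac12,\qquad (c/d)^d\le\epsilon\le\tfrac12 .
$$

Given $B$, the variables $(\theta^\top M,BM)$ are $k+1$ affine functions of $W$. Let $\Pi_l$ project onto the span of their coefficient vectors restricted to $I_l$. Let $\mathcal G$ be generated by all $\Pi_lW_{I_l}$ and by the coordinates outside the blocks. Then $(\theta^\top M,BM)$ is $\mathcal G$-measurable.

The blocks are independent within each arm. The conditional expectation of each product given $\mathcal G$ is therefore a product of independent conditional expectations. Use the expansion of $H$ when $x=1$ and that of $1-H$ when $x=0$. In each term, bound $d$ factors by (A.7) and the remaining factors by $L$. There are at most $2^D$ terms. With $U=\epsilon\{H-(1-X)\}$, this gives
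$$
\mathbb E_x\big[\{\mathbb E_x(U\mid\mathcal G)\}^2\big]\le\epsilon^2(2L)^{2D}(Ckd/p)^d\le(Ckd/p)^d . \tag{A.8}
$$

**Step 3: the outcome law.** Let $\mu=\gamma X+f(\theta^\top M)$, and let $\phi$ be the standard normal density. Under $\mathbb Q$, give $Y$ the conditional density
$$
\phi(y-\mu)\{1+U\operatorname{sign}(y-\mu)\}.
$$
This is a density because $|U|\le1$. Its mean is $\mu+\sqrt{2/\pi}\,U$, and its second moment about $\mu$ is one. Part (a) follows with
$$
\gamma'=\gamma+\sqrt{2/\pi}\,\epsilon,\qquad h_d=\sqrt{2/\pi}\,\epsilon(H-1).
$$
Since $\mathbb E_xU=0$, the total effect is unchanged. The direct effect rises by $\sqrt{2/\pi}\,\epsilon$, so the NIE falls by the same amount. This proves (b).

In arm $x$, the likelihood ratio for $(\theta^\top M,BM,Y)$ is
$$
1+\mathbb E_x(U\mid\theta^\top M,BM)\operatorname{sign}(Y-\mu).
$$
By (A.8) and Jensen's inequality, its variance under $\mathbb P$ is at most $(Ckd/p)^d$. Discarding $\theta^\top M$ cannot increase the divergence, which proves (c). ∎

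### A.5 Proof of Theorem 4

**Lower bound.** Use Theorem 3 with $f=0$ and $\gamma=0$, and replace $U$ by $\lambda U$ for some $\lambda\in[0,1]$. Both laws belong to the class. Their indirect effects differ by at least $\lambda(c/d)^d$.

The rule for choosing $B_i$ is the same under both laws. By the chain rule and $\mathrm{KL}\le\chi^2$, the Kullback–Leibler divergence between the complete records is at most $n\lambda^2(Ckd/p)^d$. Take the largest $\lambda\le1$ for which this is at most $1/2$. Pinsker's inequality and Le Cam's two-point bound give, for $1\le d\le p/C$,
$$
R(n,p,k)\ge(c/d)^d\min\Big\{1,\ n^{-1/2}\big(p/(Ckd)\big)^{d/2}\Big\}. \tag{A.9}
$$

**Upper bound.** Let $\nu_x$ be the law of one coordinate of $W$ in arm $x$. For $0\le s\le1$, define
$$
\nu_s=(1-s)\nu_0+s\nu_1,\qquad \ell_s=\frac{d(\nu_1-\nu_0)}{d\nu_s},\qquad F(s)=\int h\,d\nu_s^{\otimes p}.
$$
Then $\mathrm{NIE}=F(1)-F(0)$. The function $\ell_s$ is centered under $\nu_s$. Convexity of $1/x$ gives
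$$
\int\ell_s^2\,d\nu_s\le\max\{\kappa(t),\kappa(-t)\}\le C/p .
$$

Let $e_{j,s}$ be the elementary symmetric polynomial of degree $j$ in $\ell_s(W_1),\dots,\ell_s(W_p)$. Differentiating the product measure and using Cauchy–Schwarz,
$$
\frac{F^{(j)}(s)}{j!}=\int h\,e_{j,s}\,d\nu_s^{\otimes p},\qquad\frac{|F^{(j)}(s)|}{j!}\le\Big(\frac{C^j}{j!}\Big)^{1/2}. \tag{A.10}
$$

We use the two-point formula of Hermite and Obreshkov (Obreshkov, 1940), which follows by integrating its last term by parts $2m$ times. With $c_j=\binom mj/\binom{2m}j\le1$,
$$
F(1)-F(0)=\sum_{j=1}^mc_j\frac{F^{(j)}(0)-(-1)^jF^{(j)}(1)}{j!}+\int_0^1\frac{s^m(s-1)^m}{(2m)!}F^{(2m+1)}(s)\,ds .
$$
By (A.10), the integral is at most $(C/m)^m$ in absolute value. Define
$$
w_0=\sum_{j=1}^mc_je_{j,0},\qquad w_1=-\sum_{j=1}^m(-1)^jc_je_{j,1}.
$$
Each weight is centered in its own arm, so $\gamma$ drops out and
$$
|\mathrm{NIE}-\mathbb E_0(w_0Y)-\mathbb E_1(w_1Y)|\le(C/m)^m .
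$$

*The case $m\le k$.* For each unit, observe a uniformly random set of $k$ coordinates of $W$, as in the attribute sampling of Cesa-Bianchi et al. (2011). Form $\tilde w$ from $w_X$ by keeping the observed monomials and dividing those of degree $j$ by their inclusion probability,
$$
\pi_j=\binom kj\Big/\binom pj\ge\{k/(ep)\}^j .
$$
Then $\mathbb E(\tilde w\mid X,M,Y)=w_X$. Orthogonality of the monomials gives
$$
\mathbb E\tilde w^2\le\sum_{j=1}^m\binom pj\frac{(C/p)^j}{\pi_j}.
$$
Since $\mathbb E(Y^2\mid X,M)\le5$, the sample mean of $2\tilde wY$ shows that
$$
R(n,p,k)\le(C/m)^m+\frac C{\sqrt n}\Big\{\sum_{j=1}^m\frac{(Cp/k)^j}{j!}\Big\}^{1/2}. \tag{A.11}
$$

*The case $k<m$, with $m$ fixed.* In both arms $\ell_X(W_j)=t\psi(\xi_j)+o(t)$ in $L^2$, where $\xi=W+(1-X)\beta$. Trigonometric polynomials with real frequencies are dense in $L^2(\rho)$. Choose a centered one, $\tilde\psi$, within distance $\zeta\in(0,1)$ of $\psi$.

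Replacing each $\ell_X(W_j)$ by $t\tilde\psi(\xi_j)$ changes $w_X$ by at most $C_m\zeta+o(1)$ in $L^2$. The new weight is a linear combination of one-index functions $\cos(\omega^\top\xi+\omega_0)$. The absolute values of its coefficients sum to at most $C_{m,\zeta}\,p^{m/2}$. For each unit, sample one term with probability proportional to its absolute coefficient, and reweight. This gives
$$
R(n,p,k)\le(C/m)^m+C_m\zeta+o(1)+C_{m,\zeta}(p^m/n)^{1/2}. \tag{A.12}
$$

**Part (i).** If $d_n$ is bounded along a subsequence, take a fixed integer $d$ above that bound. Then (A.9) keeps $R$ away from zero along the subsequence.

If $d_n\to\infty$, then $(p/k)^m=o(n)$ for each fixed $m$. Use (A.11) when $k\ge m$. When $k<m$, use (A.12) and $p^m\le m^m(p/k)^m$. Let $n\to\infty$, then $\zeta\to0$, then $m\to\infty$.

**Part (ii).** Fix $\zeta\in(0,1)$. The assumptions give $\log d_n=o\{\log(p/k)\}$ and $d_n\log d_n=o(\log n)$.

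For $d=\lceil(1+\zeta)d_n\rceil$, eventually $d\le p/C$ and the minimum in (A.9) equals one. For $m=\lfloor(1-\zeta)d_n\rfloor$, the second term of (A.11) is eventually at most $n^{-\zeta/4}$, which is negligible beside the first. Hence
$$
1-\zeta-o(1)\le\frac{-\log R}{d_n\log d_n}\le1+\zeta+o(1).
$$
Now let $\zeta\to0$.

**Part (iii).** Taking $d=1$ in (A.9) gives
$$
\sqrt n\,R\ge c\min\{\sqrt n,\sqrt{p/k}\}.
$$
Conversely, suppose that $p/k$ is bounded and $p\ge\log n$. Take $m=k$ in (A.11). The sum is at most $e^{Cp/k}$, and $(C/k)^k=o(n^{-1/2})$. ∎
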